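# Sequential Attention Selects Features Before Any Model Can Be Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection methods usually judge a feature by training a model that uses it. We show that the features of a nonlinear target can be found from far fewer examples than any accurate model needs, and that attention finds them at the optimal rate. We analyze Sequential Attention (Yasuda et al., 2023) on an infinitely wide network with uniform Boolean inputs. At a suitable mask scale, its logits estimate expected marginal gains even while the network only memorizes its data.

Suppose that $k$ of $d$ features are relevant, have comparable importance, and act through interactions of order $\ell$. Suppose also that they can be reached in a bounded number of stages, using interactions with at most $r$ new features each. Then, up to logarithmic factors,
$$n_*=k^{1+(\ell-r)/2}\min\{k,\sqrt d\}^{\,r-1}$$
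examples suffice for exact selection in polynomial time, while fitting the target takes $\Omega(k^\ell)$. We prove matching lower bounds against all algorithms when $r=1$ or $k=\Theta(d)$, and against low-degree polynomials for every $k$, $d$ and $r$. For targets of fixed size, the method needs $\tilde O(d^{(r-1)/2})$ examples, the square root of the previous bound for reweighted kernel machines.

## 1 Introduction

Greedy forward selection repeatedly adds the feature with the largest marginal gain, and it measures each gain by training a model. Yasuda et al. (2023) proposed *Sequential Attention* as a cheaper substitute. It places one softmax mask over all unselected features and reads the next choice from the trained logits. They proved that a linear variant is equivalent to Orthogonal Matching Pursuit (OMP). They also suggested, with experimental support, that for richer models the logits approximate some form of marginal gain.

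Nonlinear targets raise two difficulties that the linear theory does not address. First, every marginal gain can be zero, as happens for a parity. Second, a model with interactions of order $\ell$ among $k$ features has about $k^\ell$ parameters. The data may therefore be too scarce to train it even when the features are known.

This work shows that attention overcomes both difficulties. We identify the marginal gain that its logits measure, bound the number of examples that this measurement needs, and prove that the bound is optimal.

**Sequential Attention for a wide network.** Throughout, $x$ is uniform on $\{\pm1\}^d$ and $y$ is a real label. The model is ridge regression with the Gaussian kernel. This is the infinite-width limit of a network with one frozen hidden layer of random cosine units (Rahimi & Recht, 2007). Given examples $(x_a,y_a)_{a\in[n]}$, a mask $\mathbf m\in\mathbb R^d$ and weight decay $\lambda>0$, the regularized loss of the trained model is
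$$L=\lambda\,\mathbf y^\top(\mathbf K+\lambda \mathbf I)^{-1}\mathbf y,\qquad \mathbf K_{ab}=\exp\left(-\tfrac12\|\mathbf m\circ(x_a-x_b)\|_2^2\right).$$

Let $S$ be the selected set. Let $H$ be a disjoint, usually empty, set of *look-ahead* features, and let $C=[d]\setminus(S\cup H)$ be the candidates. For an integer $q$ of order $\log d$ and logits $\mathbf w\in\mathbb R^C$, set
$$\rho_i=\begin{cases}1/(2q)&i\in H,\\ 1/(2q\sqrt k)&i\in S,\\ 1/(2q\sqrt d)&i\in C,\end{cases}\qquad \mathbf m_i=\sqrt{\operatorname{artanh}\rho_i}\cdot\begin{cases}|C|\,\mathrm{softmax}_i(\mathbf w)&i\in C,\\1&i\notin C.\end{cases}\tag{1}$$
Write $L_{S,H}(\mathbf w)$ for the resulting loss.

> **Algorithm 1.** Sequential Attention with $h$ phases, threshold $\tau$ and look-ahead size $r_0$.
>
> 1. Initialize $S\leftarrow\varnothing$.
> 2. Repeat $h$ times:
>    - Draw $n$ fresh examples.
>    - For each $H\subseteq[d]\setminus S$ with $|H|\le r_0$:
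>      - Take one gradient step $\mathbf w\leftarrow-\eta\nabla L_{S,H}(\mathbf 0)$, with $\eta$ as in (6).
>      - Mark each $i\in C$ with $\mathbf w_i-\min_{j\in C}\mathbf w_j\ge\tau/2$.
>    - Add the marked features to $S$.
> 3. Return $S$.

Yasuda et al. (2023) also reset the logits, use disjoint data in different phases, and study selecting several features at once. Our version differs in the scales (1), the single gradient step, the threshold rule and the optional look-ahead. Look-ahead is used only when $k<\sqrt d$.

**Theoretical guarantees.** Our first result holds for an arbitrary response.

**Theorem 1.1** (informal; see Theorem 3.4). *Up to a common shift, the logit of feature $i$ estimates its expected marginal gain with respect to a random set containing each other feature $j$ with probability $\rho_j$. The error is a tenth of this gain plus $\tilde O(1/n)$.*

Next, suppose that the $k$ relevant features lie in $h$ layers. Each feature contributes variance $\Omega(1/k)$ through interactions of order at most $\ell$, and each of these interactions has at most $r$ features outside the earlier layers. Following Abbe et al. (2023), we call $r$ the *leap*. Let
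$$n_*=k^{1+(\ell-r)/2}\min\{k,\sqrt d\}^{\,r-1}.\tag{2}$$

**Theorem 1.2** (informal; see Theorem 3.5). *Algorithm 1 returns exactly the relevant features from $\tilde O(h\,n_*)$ examples.*

**Theorem 1.3** (informal; see Section 4). *There are such targets, with $h=2$, for which the following hold.*

- *Fitting the interactions needs $\Omega(k^\ell)$ examples, even if the features are known.*
- *Every selection algorithm needs $\Omega(k^{(\ell+1)/2})$ examples.*
- *Every selection score that is a polynomial of degree $D$ in the labels needs $n_*/D^{O(1)}$ examples.*

The table lists the main cases for bounded $h$, omitting logarithmic factors.

| Regime | Selection | Optimal among | Fitting |
|---|---|---|---|
| $r=1$, any $k$ | $k^{(\ell+1)/2}$ | all algorithms | $k^\ell$ |
| any $r$, $k=\Theta(d)$ | $d^{(\ell+1)/2}$ | all algorithms | $d^\ell$ |
| $r=\ell$, $k\ge\sqrt d$ | $k\,d^{(\ell-1)/2}$ | low-degree polynomials | $k^\ell$ |
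| $r=\ell$, $k\le\sqrt d$ | $k^\ell$ | low-degree polynomials | $k^\ell$ |

For growing $k$, efficient selection is thus cheaper than fitting unless $r=\ell$ and $k=O(\sqrt d)$. Adaptivity accounts for much of the saving. Each position of an interaction costs a factor $\sqrt d$ before its feature is selected, and only $\sqrt k$ afterwards.

**Towards understanding attention.** If all $\rho_i$ equal $\rho$, an interaction of $r$ features enters the logits with weight $\rho^{r-1}$. The noise is of order $(1+\rho^2)^{d/2}/n$. The customary kernel bandwidth has $\rho\approx1/d$, and balancing these two terms gives $n\approx d^{r-1}$. However, the noise remains of order $1/n$ up to $\rho\approx1/\sqrt d$, which halves the exponent.

At this larger scale the kernel matrix is exponentially close to the identity. The network predicts almost zero on new inputs and the mask gradient is exponentially small. The *direction* of that gradient is nevertheless an optimal selection statistic.

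### 1.1 Related work

Axiotis & Yasuda (2023) extended the equivalence with OMP to strictly convex losses and groups of features. Like the guarantees of Das & Kempe (2011), theirs do not cover features that matter only jointly.

Kernel dependence scores and trainable kernel weights are established tools for feature selection (Song et al., 2012; Ruan et al., 2021). The closest work is that of Zhu et al. (2025), whose reweighting scheme also uses the mask derivative of kernel ridge regression on the hypercube. They learn targets of leap $r$ from $d^{r-1+\delta}$ examples when $k\le d^{\delta/(\ell+1)}$, for $\delta\in(0,1)$. Abbe et al. (2023) obtain $\tilde O(d^{\max\{r-1,1\}})$ for stochastic gradient descent on a class of such targets. Damian et al. (2025) use a kernel U-statistic to find hidden subspaces of fixed dimension from about $d^{r/2}$ Gaussian examples. Our results cover every $k$, including the range where the target cannot be learned.

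Quadratic functionals are known to be easier to estimate than the functions behind them (Kong & Valiant, 2018). Selection at such testing rates appears in Ingster & Stepanova (2014) for additive models. It also appears in Comminges & Dalalyan (2012) and Beretta et al. (2025), whose procedures search over subsets of features. Here we determine how much of this saving survives when interactions are present and the algorithm must be efficient.

Our low-degree bound follows the cumulant method of Schramm & Wein (2022). The transition at $k=\sqrt d$ parallels those for planted submatrices and subtensors (see also Luo & Zhang, 2022). The new difficulty is that the noisy interaction coefficients are not observed independently, since they come from far fewer examples than there are coefficients.

## 2 Preliminaries

**Notation.** For $A\subseteq[d]$, let $\chi_A(x)=\prod_{i\in A}x_i$ and $\rho^A=\prod_{i\in A}\rho_i$. Write
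$$f(x)=\mathbb E[y\mid x]=\sum_A c_A\chi_A(x).$$
A feature is *relevant* if it belongs to some $A$ with $c_A\ne0$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The order $\ell$ is a constant, and $\tilde O$ hides powers of $\log d$.

The best predictor that uses only the features in $R$ explains variance $F(R)=\sum_{\varnothing\ne A\subseteq R}c_A^2$. The *marginal gain* of $i\notin R$ is $F(R\cup\{i\})-F(R)$.

**Definition 2.1.** Let $1\le r\le\ell$. A target is *$(k,\ell,r,h,\gamma)$-layered* if its set $T$ of relevant features has size at most $k$ and has a partition $T_1,\dots,T_h$ with the following property. For every $m\in[h]$ and $i\in T_m$,
$$\sum\left\{c_A^2:\ i\in A,\ |A|\le\ell,\ |A\setminus(T_1\cup\dots\cup T_{m-1})|\le r\right\}\ge\gamma.$$

No single coefficient has to be large, and $f$ may have further terms of any degree.

**Two standard inequalities.** Let $p\ge2$. Hypercontractivity (O'Donnell, 2014, Chapter 9) states that
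$$\Big\|\sum_A a_A\chi_A\Big\|_p^2\le\sum_A(p-1)^{|A|}a_A^2.\tag{3}$$
For martingale differences $Y_1,\dots,Y_N$ (Rio, 2009),
$$\Big\|\sum_a Y_a\Big\|_p^2\le(p-1)\sum_a\|Y_a\|_p^2.\tag{4}$$

## 3 Equivalence for wide networks: attention and marginal gains

We first relate the logits to a statistic on pairs of examples. We then relate that statistic to marginal gains.

Throughout this section, $q,n\ge2$, $|S|\le k\le d$, $|H|\le q-2$ and $\|y\|_{2q}\le B$. In particular, $\rho_j\le1/(2q)$ and $\sum_j\rho_j^2\le1/(4q)$. We also assume
$$(1+\lambda)\,e^{\sqrt d/(4q)}\ge n^2e^{2q}.\tag{5}$$
This holds in every dimension if $\lambda$ is large. If $n=d^{O(1)}$ and $q=O(\log d)$, it holds for every $\lambda>0$ once $d$ is large.

### 3.1 Attention and a pairwise statistic

For $\mathbf z\in\mathbb R^n$, define
$$U_i(\mathbf z)=\frac1{n(n-1)}\sum_{a\ne b}\mathbf z_a\mathbf z_b\,x_{ai}x_{bi}\prod_{j\ne i}(1+\rho_jx_{aj}x_{bj}).$$
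Let $\rho=1/(2q\sqrt d)$ and $Z=\prod_j(1+\rho_j)$, and fix the step size
$$\eta=\frac{(1+\lambda)^2Z}{2\lambda(1-\rho^2)\operatorname{artanh}(\rho)\,n(n-1)}.\tag{6}$$
This choice only sets the units of the threshold. Every positive step size ranks the features in the same way.

**Lemma 3.1.** *Let $\tilde{\mathbf y}=(1+\lambda)(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y$, with $\mathbf K$ evaluated at $\mathbf w=\mathbf 0$. After the gradient step, there is a number $w_0$ such that $\mathbf w_i=w_0+U_i(\tilde{\mathbf y})$ for all $i\in C$.*

*Proof.* Put $s_j=\mathbf m_j^2$ and $v_j=x_{aj}x_{bj}$. At $\mathbf w=\mathbf 0$ we have $\tanh s_j=\rho_j$, so
$$\mathbf K_{ab}=\prod_je^{-s_j(1-v_j)}=Z^{-1}\prod_j(1+\rho_jv_j).$$
The diagonal entries equal $1$ for every mask. For $i\in C$, the identity $(v_i-\rho)(1+\rho v_i)=(1-\rho^2)v_i$ gives
$$\frac{\partial\mathbf K_{ab}}{\partial s_i}=(v_i-1)\mathbf K_{ab}=\frac{1-\rho^2}{Z}\,v_i\prod_{j\ne i}(1+\rho_jv_j)-(1-\rho)\mathbf K_{ab}.$$
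The last term does not depend on $i$. Moreover,
$$-\frac{\partial L}{\partial s_i}=\frac{\lambda}{(1+\lambda)^2}\sum_{a\ne b}\tilde{\mathbf y}_a\tilde{\mathbf y}_b\frac{\partial\mathbf K_{ab}}{\partial s_i},\qquad \frac{\partial s_j}{\partial\mathbf w_i}=2\operatorname{artanh}(\rho)\Big(\mathbf 1[i=j]-\frac1{|C|}\Big)$$
for $i,j\in C$. The chain rule and (6) finish the proof. ∎

The softmax enters only through its Jacobian, which is a positive multiple of the identity plus a multiple of the all-ones matrix. The other Hadamard parameterizations tested by Yasuda et al. (2023) have the same form at a symmetric positive initialization. At the same mask scale, they therefore give the same ranking.

Because the model memorizes, $\tilde{\mathbf y}$ is close to $\mathbf y$.

**Lemma 3.2.** *With probability at least $1-2e^{-q}$, every $i\in C$ satisfies $|U_i(\tilde{\mathbf y})-U_i(\mathbf y)|\le24B^2/n$.*

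We defer the proof to Appendix A.1.

### 3.2 The pairwise statistic and marginal gains

Let $R$ contain each $j\ne i$ independently with probability $\rho_j$. The expected marginal gain of $i$ is
$$g_i:=\mathbb E_R\big[F(R\cup\{i\})-F(R)\big]=\sum_{A\ni i}\rho^{A\setminus\{i\}}c_A^2.\tag{7}$$
This is a partial derivative of the multilinear extension of $F$ (Owen, 1972), also known as a stable influence. Expanding the product in $U_i$ and using the independence of the examples gives $\mathbb E\,U_i(\mathbf y)=g_i$.

**Lemma 3.3.** *For every $i\in C$, we have $\|U_i(\mathbf y)-g_i\|_q\le4B\sqrt{g_iq/n}+16B^2q/n$.*

We defer the proof to Appendix A.2. The term of order $n^{-1/2}$ vanishes with $g_i$, so gains of order $1/n$ can be detected.

**Theorem 3.4.** *Fix $S$, $H$ and $\tau>0$, and let $n\ge10^4B^2q/\tau$. With probability at least $1-(d+2)e^{-q}$,*
$$|\mathbf w_i-w_0-g_i|\le\frac{g_i+\tau}{10}\qquad\text{for all }i\in C.\tag{8}$$

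*Proof.* By Markov's inequality and Lemma 3.3, for each $i$, with probability at least $1-e^{-q}$,
$$|U_i(\mathbf y)-g_i|\le\frac{4e}{100}\sqrt{g_i\tau}+\frac{16e}{10^4}\tau\le0.06\,(g_i+\tau).$$
The error in Lemma 3.2 is at most $0.002\,\tau$. Apply Lemma 3.1 and a union bound. ∎

### 3.3 Selection of features

**Theorem 3.5.** *Let the target be $(k,\ell,r,h,\gamma)$-layered, with $d\ge k+r$. Let $\delta\in(0,1)$ and $q=\lceil(r+1)\ln((d+2)/\delta)\rceil$. Choose either $(r_0,\nu)=(0,\sqrt d)$ or $(r_0,\nu)=(r-1,k)$, and set*
$$\tau=\frac{\gamma}{r\,(2q)^{\ell-1}\,k^{(\ell-r)/2}\,\nu^{\,r-1}},\qquad n=\lceil10^4B^2q/\tau\rceil.$$
*For every $\lambda$ satisfying (5), Algorithm 1 returns $T$ with probability at least $1-\delta$. It uses $hn$ examples and $O(h\,d^{r_0}(n^2d+n^3))$ arithmetic operations.*

*Proof.* We show by induction that after $m$ phases,
$$T_1\cup\dots\cup T_m\subseteq S\subseteq T.$$
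Each phase uses fresh data, so Theorem 3.4 applies conditionally on the past. There are at most $d(d+1)^{r-1}$ gradient steps. Hence (8) holds at all of them, except with probability $(d+2)^{r+1}e^{-q}\le\delta$.

Consider one gradient step. The set $C$ contains an irrelevant feature, whose gain is zero, and all gains are nonnegative. By (8), $|\min_j\mathbf w_j-w_0|\le\tau/10$. An irrelevant feature therefore exceeds the minimum by at most $\tau/5$ and is not marked. A feature with $g_i\ge\tau$ exceeds it by at least $7\tau/10$ and is marked.

It remains to show that in phase $m$, each $i\in T_m\setminus S$ has $g_i\ge\tau$ for some allowed $H$. Consider the sets $A$ counted for $i$ in Definition 2.1. Each has at most $r-1$ elements outside $S\cup\{i\}$.

If $\nu=\sqrt d$ and $r_0=0$, each such set satisfies
$$\rho^{A\setminus\{i\}}\ge(2q)^{-(\ell-1)}k^{-(\ell-r)/2}d^{-(r-1)/2},$$
so $g_i\ge\tau$ by (7).

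Otherwise, group the sets by $A\setminus(S\cup\{i\})$, which is a subset of $T$. For some $u\le r-1$, one subset $H$ of size $u$ carries squared coefficient mass at least $\gamma/(rk^u)$. For this $H$,
$$g_i\ge\frac{\gamma}{rk^u}\,(2q)^{-(\ell-1)}k^{-(\ell-1-u)/2}\ge\frac{\gamma}{r(2q)^{\ell-1}}\,k^{-(\ell+r-2)/2}=\tau.$$

Finally, each gradient step solves one linear system and evaluates $d$ sums over pairs. ∎

The parameter $B$ is polylogarithmic for bounded labels. By (3), this is also true for degree-$\ell$ targets of bounded $L^2$ norm with Gaussian noise. Taking $\gamma=\Omega(1/k)$ and the smaller $\nu$ gives Theorem 1.2.

**Remark.** With $r_0=0$, the proof shows that the largest logit belongs to a relevant feature whenever $S\subsetneq T$. The original rule, which selects one feature per phase, thus returns $T$ after $|T|$ phases with any positive step size.

Any fixed function whose monomials can be ordered so that each adds at most $r$ new variables is layered with constant $k,\ell,h,\gamma$. This gives the following.

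**Corollary 3.6.** *For every fixed target of leap $r$ with sub-Gaussian noise, Algorithm 1 without look-ahead selects the relevant features from $\tilde O(d^{(r-1)/2})$ examples. For the XOR of two features, $\tilde O(\sqrt d)$ examples suffice.*

For fixed targets, exhaustive search needs only $O(\log d)$ examples, so this corollary is an improvement among gradient methods. When $k\gg\sqrt d$, Theorem 3.5 succeeds before individual coefficients can be detected at all.

For homogeneous targets we also get a relative error bound with exactly $k$ features and no sparsity assumption. Let $\mathrm{Err}(R)=F([d])-F(R)$.

**Corollary 3.7.** *Let $f$ be homogeneous of degree $\ell$, let $S=H=\varnothing$, and let $\varepsilon>0$. Suppose $n\ge10^4B^2q\,k(2q\sqrt d)^{\ell-1}/\varepsilon$. With probability at least $1-(d+2)e^{-q}$, the set $\hat S$ of the $k$ largest logits satisfies*
$$\mathrm{Err}(\hat S)\le2\ell\min_{|R|=k}\mathrm{Err}(R)+\varepsilon.$$

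*Proof.* Let $I_i=\sum_{A\ni i}c_A^2=g_i/\rho^{\ell-1}$. For every $R$,
$$\mathrm{Err}(R)\le\sum_{i\notin R}I_i\le\ell\,\mathrm{Err}(R).$$
Apply (8) with $\tau=\varepsilon\rho^{\ell-1}/k$. If $i\notin\hat S$ and $j\in\hat S$, then $I_i\le2I_j+\varepsilon/k$. Match $R\setminus\hat S$ with $\hat S\setminus R$ and sum. ∎

## 4 Lower bounds

### 4.1 A hard family

Fix $\ell\ge2$ and $1\le r\le\ell\le k$. The features consist of a known set $V_0$ of size $k$ and blocks $V_1,\dots,V_k$ of size $M\ge2$ each. In this section $d=kM$, which is within a factor of two of the total dimension.

Independently for each block $s\in[k]$, choose a uniform feature $t_s\in V_s$. With independent standard Gaussians $\xi$ and $G_{A,J}$, let $y=f(x)+\xi$, where
$$f(x)=k^{-1/2}\sum_{i\in V_0}x_i+k^{-\ell/2}\sum_{\substack{A\subseteq V_0\\|A|=\ell-r}}\ \sum_{\substack{J\subseteq[k]\\|J|=r}}G_{A,J}\,\chi_A(x)\prod_{s\in J}x_{t_s}.\tag{9}$$
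The variables $t$ and $G$ are drawn once, while $(x,\xi)$ is drawn afresh for each example.

There are $p=\binom k{\ell-r}\binom kr=\Theta(k^\ell)$ interactions. Each $t_s$ occurs in $N=\binom k{\ell-r}\binom{k-1}{r-1}=\Theta(k^{\ell-1})$ of them. By chi-squared concentration, with probability $1-o(1)$ as $k\to\infty$, the target has $\|f\|_2^2\le3$ and is $(2k,\ell,r,2,\Omega(1/k))$-layered. Theorem 3.5 therefore recovers $t$ from $\tilde O(n_*)$ examples.

### 4.2 Lower bounds for all algorithms

**Theorem 4.1.** *Given $n$ examples from (9):*

1. *Every predictor $\hat f$, even one that knows $t$, has $\mathbb E\|\hat f-f\|_2^2\ge(1-n/p)\,pk^{-\ell}$. Here $pk^{-\ell}=\Theta(1)$ is the error of ignoring all interactions.*
2. *Every estimator $\hat t_1$ has $\Pr[\hat t_1=t_1]\le1/M+n/k^{(\ell+1)/2}$.*

We defer the proof to Appendix B.1. Since $n_*=\Theta(k^{(\ell+1)/2})$ when $r=1$ or $k=\Theta(d)$, Algorithm 1 is optimal up to logarithmic factors in these cases.

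### 4.3 A lower bound for low-degree polynomials

Fix a feature $i_0\in V_1$. Let $\theta=\mathbf 1[t_1=i_0]$ indicate that it is relevant, and let $\mathbf X$ be the design matrix.

**Theorem 4.2.** *Let $\varepsilon\in(0,1)$ and $D\ge1$, and suppose that*
$$n\le\frac{\varepsilon^2\,n_*}{4(\ell D)^{2\ell+11}}.$$
*Let $Q(\mathbf X,\mathbf y)$ be a polynomial of degree at most $D$ in $\mathbf y$, whose coefficients are arbitrary functions of $\mathbf X$. Then*
$$\mathbb E(Q-\theta)^2\ge(1-\varepsilon^2)\operatorname{Var}(\theta).$$

Below $n_*$, such polynomials do essentially no better than ignoring the data. The degree may be a power of $n_*/n$, and the computation on $\mathbf X$ is unrestricted. The case $D=2$ already contains the mask gradient of ridge regression for every kernel, label-independent mask and weight decay. As usual, the theorem is a lower bound for this class of estimators and is only evidence about general polynomial-time algorithms.

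The proof expands the correlation between $Q$ and $\theta$ over multigraphs on the examples. Forests behave as if the coefficients had been observed independently. Cycles create extra correlations, but graphs with cycles have fewer vertices and are correspondingly less numerous. We show that the second effect always compensates for the first. See Appendix B.2.

## 5 Conclusion

For a wide network on the hypercube, the logits of Sequential Attention measure marginal gains averaged over random sets of features. This measurement needs far less data than fitting the model does. It yields the selection rate (2), which is optimal up to logarithmic factors in the senses of Section 4.

Several questions remain. Our analysis uses independent features, and it is unclear how to remove redundant features optimally when the model on the selected set cannot be fit. We also pay for fresh data in each phase, so the bounds match only for targets with few layers. Can one dataset serve all phases? Finally, we treat an infinitely wide network with a frozen hidden layer and one gradient step per phase. Can a network of moderate width reach the same rate?

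## References

- E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.
- K. Axiotis and T. Yasuda. Performance of $\ell_1$ regularization for sparse convex optimization. arXiv:2307.07405, 2023.
- L. Beretta, N. Harms, and C. Koch. Feature selection and junta testing are statistically equivalent. arXiv preprint, 2025.
- L. Comminges and A. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics*, 2012.
- A. Damian, J. D. Lee, and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint, 2025.
- A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- Y. Ingster and N. Stepanova. Adaptive variable selection in nonparametric sparse regression. *Journal of Mathematical Sciences*, 2014.
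- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- Y. Luo and A. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. *Annals of Statistics*, 2022.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 2009.
- F. Ruan, K. Liu, and M. I. Jordan. Taming nonconvexity in kernel feature selection: favorable properties of the Laplace kernel. arXiv preprint, 2021.
- T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.
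- L. Song, A. Smola, A. Gretton, J. Bedo, and K. Borgwardt. Feature selection via dependence maximization. *JMLR*, 2012.
- T. Yasuda, M. Bateni, L. Chen, M. Fahrbach, G. Fu, and V. Mirrokni. Sequential Attention for feature selection. *ICLR*, 2023. arXiv:2209.14881.
- L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.

## A Missing proofs from Section 3

For uniform signs $v$ and any $I\subseteq[d]$, inequality (3) gives
$$\Big\|\prod_{j\in I}(1+\rho_jv_j)\Big\|_{2q}^2\le\prod_j(1+2q\rho_j^2)\le e^{1/2}<2.\tag{10}$$

### A.1 Proof of Lemma 3.2

Write $\mathbf K=\mathbf I+\mathbf P/Z$, where $\mathbf P$ has zero diagonal. By (10), $\mathbb E\|\mathbf P\|_F^2\le2n(n-1)$. By Markov's inequality, with probability at least $1-2e^{-q}$,
$$\|\mathbf P\|_F^2\le2e^qn(n-1)\qquad\text{and}\qquad\|\mathbf y\|^2\le e^qnB^2,$$
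where $\|\cdot\|$ is the Euclidean norm.

We have $Z\ge(1+\rho)^d\ge e^{\sqrt d/(4q)}$, so (5) gives $(1+\lambda)Z\ge n^2e^{2q}$. Hence
$$\zeta:=\frac{\|\mathbf P\|_F}{(1+\lambda)Z}\le\frac12.$$
Since $\tilde{\mathbf y}=(\mathbf I+\mathbf P/((1+\lambda)Z))^{-1}\mathbf y$, it follows that $\|\tilde{\mathbf y}-\mathbf y\|\le2\zeta\|\mathbf y\|$ and $\|\tilde{\mathbf y}+\mathbf y\|\le3\|\mathbf y\|$.

The symmetric matrix of the quadratic form $n(n-1)U_i$ has entries of magnitude at most $\mathbf P_{ab}/(1-\rho)\le2\mathbf P_{ab}$. Therefore
$$|U_i(\tilde{\mathbf y})-U_i(\mathbf y)|\le\frac{12\,\zeta\,\|\mathbf P\|_F\|\mathbf y\|^2}{n(n-1)}\le\frac{24e^{2q}nB^2}{(1+\lambda)Z}\le\frac{24B^2}n.\qquad∎$$

### A.2 Proof of Lemma 3.3

For independent examples $z=(x,y)$ and $z'=(x',y')$, let
$$\psi(z,z')=yy'x_ix_i'\prod_{j\ne i}(1+\rho_jx_jx_j').$$
Define $\psi_1(z)=\mathbb E[\psi\mid z]-g_i$ and $\psi_2(z,z')=\psi(z,z')-\psi_1(z)-\psi_1(z')-g_i$. Then $\psi_2$ has mean zero in either argument when the other is fixed, and
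$$U_i(\mathbf y)-g_i=\frac2n\sum_a\psi_1(z_a)+\binom n2^{-1}\sum_{a<b}\psi_2(z_a,z_b).$$

*First term.* We have $\mathbb E[\psi\mid z]=yx_i\Gamma(x)$, where $\Gamma=\sum_{A\not\ni i}\rho^Ac_{A\cup\{i\}}\chi_A$. By (3) and $2q\rho_j\le1$,
$$\|\Gamma\|_{2q}^2\le\sum_{A\not\ni i}(2q)^{|A|}(\rho^A)^2c_{A\cup\{i\}}^2\le g_i.$$
Hölder's inequality gives $\|\psi_1\|_q\le2B\sqrt{g_i}$. By (4), the first term has $L^q$ norm at most $4B\sqrt{g_iq/n}$.

*Second term.* Hölder's inequality and (10) give $\|\psi_2\|_q\le4\|\psi\|_q\le8B^2$. The sums $Y_b=\sum_{a<b}\psi_2(z_a,z_b)$ are martingale differences. Each $Y_b$ is itself a sum of martingale differences if $z_b$ is revealed first. Applying (4) twice,
$$\Big\|\sum_bY_b\Big\|_q\le q\binom n2^{1/2}\|\psi_2\|_q.$$
Since $\binom n2^{-1/2}\le2/n$, the second term has norm at most $16B^2q/n$. ∎

## B Missing proofs from Section 4

The linear part of (9) is known, so we subtract it from the labels. This does not change the degree of a polynomial in $\mathbf y$.

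### B.1 Proof of Theorem 4.1

*Part 1.* Given $t$ and $\mathbf X$, the coefficient vector has prior $\mathcal N(0,k^{-\ell}\mathbf I_p)$. The labels depend only on its projection onto a subspace of dimension at most $n$. The orthogonal component is independent of the data and has expected squared norm at least $(p-n)k^{-\ell}$. Parseval's identity gives the claim.

*Part 2.* Reveal $t_2,\dots,t_k$ and all $G_{A,J}$ with $1\notin J$, and subtract the corresponding terms. Given $\mathbf X$ and $t_1=i$, the labels are centered Gaussian with covariance $\Sigma_i\succeq\mathbf I$. Its diagonal does not depend on $i$. For $a\ne b$,
$$(\Sigma_i)_{ab}=k^{-\ell}x_{ai}x_{bi}\sum_{A\in\mathcal A}\chi_A(x_a\circ x_b),$$
where $\mathcal A$ is a family of $N\le k^{\ell-1}$ distinct sets disjoint from $V_1$. So $\Delta=\Sigma_i-\Sigma_{i_0}$ satisfies
$$\mathbb E\|\Delta\|_F^2\le2n^2Nk^{-2\ell}\le2n^2/k^{\ell+1}.$$

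The sum of the two Kullback–Leibler divergences between these Gaussians is
$$\tfrac12\operatorname{tr}(\Delta\Sigma_i^{-1}\Delta\Sigma_{i_0}^{-1})\le\tfrac12\|\Delta\|_F^2.$$
By Pinsker's inequality, the laws of the data under $t_1=i$ and $t_1=i_0$ are within total variation distance $n/k^{(\ell+1)/2}$. Under the latter law, the probabilities of the events $\{\hat t_1=i\}$ sum to at most one. Averaging over $i\in V_1$ proves the claim. ∎

### B.2 Proof of Theorem 4.2

Call a pair $e=\{a,b\}$ of distinct examples an *edge*, and write $v_{e,i}=x_{ai}x_{bi}$. Given $\mathbf X$ and $t$, the labels are centered Gaussian. Their variances do not depend on $t$, and the covariance along $e$ is
$$\Sigma_e=k^{-r}\,\Omega_e\sum_{|J|=r}\prod_{s\in J}v_{e,t_s},\qquad \Omega_e=k^{-(\ell-r)}\sum_{\substack{A\subseteq V_0\\|A|=\ell-r}}\prod_{i\in A}v_{e,i}.$$
For a sequence of edges $\mathbf e=(e_1,\dots,e_m)$, let $\kappa_{\mathbf e}$ be the joint cumulant of $\theta,\Sigma_{e_1},\dots,\Sigma_{e_m}$ over $t$, with $\mathbf X$ fixed. Put $\pi=\mathbb E\theta=1/M$.

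**Lemma B.1.** *Every $Q$ as in Theorem 4.2 satisfies*
$$|\mathbb E[(\theta-\pi)Q]|\le\|Q\|_2\sum_{1\le m\le D/2}2^m\Big(\sum_{\mathbf e=(e_1,\dots,e_m)}\mathbb E\,\kappa_{\mathbf e}^2\Big)^{1/2}.$$

*Proof.* Condition on $\mathbf X$. For $e=\{a,b\}$, let $\partial_e=\partial^2/\partial y_a\partial y_b$. Let $\mathbb E_0$ denote expectation over independent centered Gaussian labels with the same variances. Wick's formula gives
$$\mathbb E[Q\mid t]=\mathbb E_0\Big[\exp\Big(\sum_e\Sigma_e\partial_e\Big)Q\Big].$$
By the definition of cumulants, as formal power series in variables $z_e$,
$$\mathbb E_t\big[\theta\,e^{\sum_e\Sigma_ez_e}\big]=\Big(\sum_{m\ge0}\frac1{m!}\sum_{\mathbf e}\kappa_{\mathbf e}\,z_{e_1}\cdots z_{e_m}\Big)\,\mathbb E_t\big[e^{\sum_e\Sigma_ez_e}\big].$$
Substitute $z_e=\partial_e$. Only finitely many terms act nontrivially on $Q$, and the $m=0$ cumulant is $\pi$. Hence
$$\mathbb E[(\theta-\pi)Q\mid\mathbf X]=\sum_{1\le m\le D/2}\frac1{m!}\sum_{\mathbf e}\kappa_{\mathbf e}\,\mathbb E[\partial_{e_1}\cdots\partial_{e_m}Q\mid\mathbf X].$$

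The labels contain independent standard Gaussian noise. Condition on the target, expand $Q$ in Hermite polynomials of that noise, and then apply Jensen's inequality over the target. This gives
$$\big\|\mathbb E[\nabla^{2m}Q\mid\mathbf X]\big\|_F^2\le(2m)!\ \mathbb E[Q^2\mid\mathbf X].$$
Now apply Cauchy–Schwarz over $\mathbf e$ and over $\mathbf X$, and use $\sqrt{(2m)!}/m!\le2^m$. ∎

**Lemma B.2.** *View $\mathbf e$ as a multigraph with $m\ge1$ edges, of which $c$ lie on cycles. Two parallel edges count as a cycle. Then*
$$\mathbb E\,\kappa_{\mathbf e}^2\le\pi^2\,(2\ell m)^{(2\ell+7)m}\,n_*^{-(2m-c)}.$$

*Proof.* **Step 1: removing the known features.** By multilinearity of cumulants, $\kappa_{\mathbf e}=k^{-rm}\big(\prod_j\Omega_{e_j}\big)\Psi$, where
$$\Psi=\sum_{J_1,\dots,J_m}\kappa\Big(\theta,\ \prod_{s\in J_1}v_{e_1,t_s},\ \dots,\ \prod_{s\in J_m}v_{e_m,t_s}\Big).$$
The factors $\Omega_e$ depend only on the columns in $V_0$, so they are independent of $\Psi$. Hölder's inequality and (3) give
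$$\mathbb E\prod_j\Omega_{e_j}^2\le(2m/k)^{(\ell-r)m}.\tag{11}$$

**Step 2: expanding in moments.** A joint cumulant vanishes if its arguments split into two nonempty independent groups. So only *connected* tuples $\mathbf J=(J_1,\dots,J_m)$ contribute, meaning those for which $\{1\},J_1,\dots,J_m$ form a connected hypergraph. Such a tuple uses at most $(r-1)m$ blocks other than block $1$.

Write each cumulant as a sum of products of moments, indexed by partitions $\mathcal P$ of its $m+1$ arguments. The coefficients have total absolute value at most $(m+1)^{m+1}$. Since the $t_s$ are independent, the contribution of a fixed $\mathcal P$ has the form
$$\Psi_{\mathcal P}=\sum_{\mathbf J\text{ connected}}\ \prod_{s=1}^k\phi_s^{\mathbf J}.$$
Here $\phi_s^{\mathbf J}$ is a product with one factor for each part of $\mathcal P$. That factor is the average over $t_s$ of the product of the signs $v_{e_j,t_s}$, taken over the $j$ in the part with $s\in J_j$. For $s=1$, the part containing $\theta$ also includes $\theta$. In particular, $\phi_s^{\mathbf J}$ depends only on the columns in $V_s$, and
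$$|\phi_s^{\mathbf J}|\le1,\qquad|\phi_1^{\mathbf J}|\le\pi.$$

**Step 3: odd and even blocks.** For $s\ne1$, consider the subgraph $\{e_j:s\in J_j\}$. Call $s$ *odd* if this subgraph has a vertex of odd degree. Call $s$ *even* if the subgraph is nonempty and has no such vertex. We use three facts.

- *If $s$ is odd, then $\mathbb E(\phi_s^{\mathbf J})^2\le1/M$.* The edges of the subgraph that belong to some single part of $\mathcal P$ must have a vertex of odd degree. The factor for that part is an average of $M$ independent uniform signs.
- *If $s$ is odd for $\mathbf J$ but not for $\mathbf J'$, then $\mathbb E[\phi_s^{\mathbf J}\phi_s^{\mathbf J'}]=0$.* Take an example of odd degree and negate its entries in $V_s$. This preserves the law of $\mathbf X$ and negates the product.
- *There are at most $rc/2$ even blocks.* An even block uses at least two edges, all of which lie on cycles. Each edge is used by $r$ blocks.

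**Step 4: counting.** Different blocks of $\mathbf X$ are independent. Hence only pairs $(\mathbf J,\mathbf J')$ with the same odd blocks contribute to $\mathbb E\Psi_{\mathcal P}^2$. Suppose there are $o$ odd blocks, and that $\mathbf J$ and $\mathbf J'$ have $u$ and $u'$ even blocks. There are at most $k^{o+u+u'}$ choices of these blocks, and then at most $(rm)^{2rm}$ choices of the pair. Each pair contributes at most $\pi^2M^{-o}$ in absolute value.

Let $\nu=\min\{k,\sqrt d\}$ and $\beta=k/\nu\ge1$. Then $k/M=k^2/d\le\beta^2$. Connectivity bounds both $o+u$ and $o+u'$ by $(r-1)m$, so
$$(k/M)^o\,k^{u+u'}\le\beta^{(o+u)+(o+u')}\,\nu^{u+u'}\le\beta^{2(r-1)m}\,\nu^{rc}.$$
There are at most $(rm)^3$ triples $(o,u,u')$. Summing over them, and then over $\mathcal P$ by the triangle inequality in $L^2$, gives
$$\mathbb E\Psi^2\le\pi^2(m+1)^{2m+2}(rm)^{2rm+3}\,\beta^{2(r-1)m}\,\nu^{rc}.$$

Combine this with (11). By (2),
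$$k^{-2rm}\,k^{-(\ell-r)m}\,\beta^{2(r-1)m}=n_*^{-2m}\qquad\text{and}\qquad\nu^r\le n_*.$$
The remaining numerical factors multiply to at most $(2\ell m)^{(2\ell+7)m}$. ∎

*Proof of Theorem 4.2.* The $c$ edges on cycles span at most $c$ vertices, so the whole multigraph has at most $2m-c$ vertices. There are at most $(2m)^{2m}$ patterns of equalities among the endpoints of $m$ edges. A pattern determines $c$ and is realized by at most $n^{2m-c}$ sequences. Since $n\le n_*$ and $2m-c\ge m$, Lemma B.2 gives
$$4^m\sum_{\mathbf e}\mathbb E\,\kappa_{\mathbf e}^2\le\pi^2\Big((2\ell m)^{2\ell+11}\,\frac n{n_*}\Big)^m\le\pi^2(\varepsilon/2)^{2m}$$
for $1\le m\le D/2$. By Lemma B.1,
$$|\mathbb E[(\theta-\pi)Q]|\le\varepsilon\pi\|Q\|_2.$$
Applying this bound to the polynomial $Q-\pi$,
$$\mathbb E(Q-\theta)^2\ge\operatorname{Var}(\theta)-2\varepsilon\pi\|Q-\pi\|_2+\|Q-\pi\|_2^2\ge\operatorname{Var}(\theta)-\varepsilon^2\pi^2.$$
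Finally, $\pi\le1/2$ implies $\pi^2\le\operatorname{Var}(\theta)$. ∎
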